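# ORTHANT BOUNDS FOR LARGE DEVIATIONS OF ASSOCIATED RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

> Let $P$ be an associated probability measure on $R^k$. For a Borel set $A$, let $q(A)$ be the supremum of the probabilities of the upper orthants with corner in $A$. It is shown that $P(A)\le K_k\,q(A)^{1/2}$. For every $k\ge2$ the exponent is best possible, and the least constant $K_k$ is within a factor $2^k$ of the number of maximal intersecting families on $k$ points. Thus, in any fixed dimension, the best orthant inside an increasing event, chosen anew for each $n$, gives the exponential rate of the event to within a factor 2. No continuity or tightness is assumed. The worst case of $\log q(A)$, given $P(A)\ge e^{-t}$, is found up to absolute constants for all $k$ and all $t\ge2$. For probabilities that decay exponentially in $n$, the worst factor stays bounded if and only if $k=O(\log n)$. Applications are made to Kendall distribution functions and to the exact slopes of combined tests.

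*AMS subject classifications.* Primary 60F10, 60E15; Secondary 62G20, 05D05.

*Key words and phrases.* Large deviations, association, orthant probability, intersecting family, exact slope.

## 1. Notation and main results

Order $R^k$ coordinatewise and write $[k]=\{1,\dots,k\}$. For $x\in R^k$ and $J\subset[k]$ let
$$Q(x)=\{y:y\ge x\},\qquad Q_J(x)=\{y:y_j\ge x_j\text{ for all }j\in J\}.$$
A set $A$ is *increasing* if $Q(x)\subset A$ whenever $x\in A$. Let $X$ be a random vector with law $P$. For a Borel set $A$ define
$$q(A)=\sup\{P(Q(x)):x\in A\},$$
with $q(\emptyset)=0$. If $A$ is increasing, then $q(A)\le P(A)$.

Sievers (1975) expressed $e(A)=\lim(1/n)\log P_n(A)$ as a supremum of the rates of orthants with corner in $A$. He assumed that $A$ lies in the closure of its interior, that the orthant rates are continuous, and that they satisfy two further regularity conditions. He also showed that the formula can fail when a small mass escapes along the points $(1/n,n)$. That mass is still caught by a single orthant if the orthant may move with $n$.

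This suggests dropping all regularity and asking how much of $P(A)$ the best single orthant must capture. Some assumption on dependence is needed: if $P$ is uniform on a decreasing segment $A$ in the plane, then $P(A)=1$ and $q(A)=0$. Three standard assumptions are the following.

(A) $P$ is *associated*: $P(B\cap C)\ge P(B)P(C)$ for all increasing Borel sets $B,C$.

(B) $P$ is the law of $T(U)$, where $U$ is uniform on $(0,1)^k$ and $T$ is a nondecreasing Borel map into $R^k$.

(C) $P(Q(x))\ge\prod_jP(X_j\ge x_j)$ for all $x$.

Independent variables are associated, and association is preserved by nondecreasing maps and by weak limits (Esary, Proschan and Walkup (1967)). Hence (B) implies (A), and (A) implies (C). The main results concern (A).

A family $\mathcal F$ of subsets of a nonempty finite set is *maximal intersecting* if it is closed under supersets and contains exactly one set from each complementary pair. Any two members of such a family meet. Let $N_k$ be the number of these families on $[k]$. The first values are $1,2,4,12,81,2646$. Clearly $N_k\le2^{2^{k-1}}$, and it is known (see Brouwer, Mills, Mills and Verbeek (2013)) that
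$$\log_2N_k\sim2^k/(2\pi k)^{1/2}\qquad(k\to\infty).\tag{1.1}$$

**Theorem 1.1.** *Assume* (A). *For every Borel set $A\subset R^k$,*
$$P(A)\le2^kN_k\,q(A)^{1/2}.$$

Let $K_k$ be the least constant that can replace $2^kN_k$ here.

**Theorem 1.2.** *For $k\ge2$,*
$$2^{1-k}N_k\le K_k\le2^kN_k,$$
*and so $\log_2K_k\sim2^k/(2\pi k)^{1/2}$. For no $k\ge2$ can the exponent $\frac12$ be increased, even for increasing sets and with a larger constant.*

The constant falls quickly if a higher power of $P(A)$ is allowed.

**Theorem 1.3.** *Assume* (A). *Let $r\ge2$ be an integer with $2^{r-2}\le k$, and put $s=\lfloor k2^{2-r}\rfloor$. For every Borel set $A\subset R^k$,*
$$q(A)\ge e^{-13k}N_s^{-2}P(A)^r.$$

Let $L(k,t)$ be the supremum of $-\log q(A)$ over all associated $P$ on $R^k$ and all increasing Borel sets $A$ with $P(A)\ge e^{-t}$.

**Theorem 1.4.** *Put $\rho=k/\log_2t$. There are absolute constants $c,C>0$ such that, for all $k\ge1$ and $t\ge2$,*
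$$c\,[k+t\log_2(2+\rho)]\le L(k,t)\le C\,[k+t\log_2(2+\rho)].$$
*If $\rho\to\infty$ and $k=o(t\log\rho)$, then $L(k,t)\sim t\log_2\rho$.*

To state the consequence for rates, fix $0<a<\infty$ and dimensions $k_n\ge2$. Consider associated laws $P_n$ on $R^{k_n}$ and increasing Borel sets $A_n$ with $-(1/n)\log P_n(A_n)\to a$. Let $q_n$ be formed from $P_n$, and put
$$b=\limsup\,-(1/n)\log q_n(A_n).$$
Then $b\ge a$. Let $b^*$ be the supremum of $b$ over all such sequences, and let $\gamma=\limsup(1/n)\log N_{k_n}$.

**Corollary 1.1.** (i) *If $k_n\le2\log_2n$ for large $n$, then*
$$b^*=\min\{2a+2\gamma,\ 3a\}.$$
*In particular, $b^*=2a$ if $k_n\le\log_2n$ for large $n$, and $b^*=3a$ if $k_n\sim\theta\log_2n$ with $1<\theta<2$.*

(ii) *$b^*<\infty$ if and only if $k_n=O(\log n)$.*

The orthant must be allowed to move. If $P_n$ is a unit mass at $(n,-n)$ and $A=\{x_1+x_2\ge0\}$, then $P_n(A)=1$, while each fixed orthant in $A$ eventually has probability zero.

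The inequality $q(A)\le P(A)$ is the path bound of reliability theory (Barlow and Proschan (1975)). In the reverse direction, the bound previously available under association appears to be the elementary one with exponent $1/k$. Section 3 shows that $1/k$ is the correct exponent under (C), and that under (B) only logarithmic factors are lost. So in fixed dimension the worst ratio $b/a$ is $1$, $2$ and $k$ under (B), (A) and (C), respectively. The example ending Section 2 gives the exact bound in the plane, with $K_2=2$. The exact value of $K_k$ for $k\ge3$ is not determined here.

The combinatorial tools come from the dimension theory of ordered sets. Hoşten and Morris (1999) proved that $N_k$ is the largest number of points in $R^k$ none of which lies below the coordinatewise maximum of two others. Spencer (1971) and Kierstead (1996) studied the same question for the maximum of $r$ others. The coloring by intersecting families, the lexicographic embedding (2.1), its use in Lemma 2.5, and the idea of repeated halving are adapted from that work. What is needed in addition is a version for arbitrary measures with single-exponential losses, and a construction showing that the resulting constant is right. A planar counting statement related to Lemma 2.2 is in Ashok, Rajgopal and Govindarajan (2014).

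## 2. Proof of theorems

In the first two lemmas, $\nu$ is any probability measure on $R^k$ and $\nu_J(x)=\nu(Q_J(x))$. This is a Borel function of $x$, and it is nonincreasing in $J$. Also $R$ denotes a subset of $[k]$ with $s\ge1$ elements, and $\delta>0$.

**Lemma 2.1.** *Let $\mathcal H$ be a family of subsets of $R$ such that, for every $I\subset R$, either $I$ or $R\setminus I$ contains a member of $\mathcal H$. Then*
$$\nu\{x:\nu_J(x)\le\delta\text{ for all }J\in\mathcal H\}\le2|\mathcal H|\delta.$$

**Proof.** Call the set $S$. Given $x$ and $y$, apply the hypothesis to $I=\{j\in R:y_j\ge x_j\}$. It gives a $J\in\mathcal H$ with $y\in Q_J(x)$ or $x\in Q_J(y)$. Integrating over $S\times S$,
$$\nu(S)^2\le2\sum_{J\in\mathcal H}\int_S\nu_J(x)\,d\nu(x)\le2|\mathcal H|\delta\,\nu(S).\qquad\square$$

**Lemma 2.2.** $\ \nu\{x:\nu_J(x)\,\nu_{R\setminus J}(x)\le\delta^2\text{ for all }J\subset R\}\le2^sN_s\delta.$

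**Proof.** Let $x$ belong to the set. The family $\{J\subset R:\nu_J(x)\le\delta\}$ is closed under supersets in $R$ and contains at least one set from each complementary pair. Let $\mathcal F$ be a smallest subfamily with these two properties.

Suppose $\mathcal F$ contains both $J$ and $R\setminus J$. Choose a minimal member $I$ of $\mathcal F$ with $I\subset J$. Then $R\setminus I\in\mathcal F$, so $I$ could be deleted, a contradiction. Hence $\mathcal F$ is maximal intersecting, and $\nu_J(x)\le\delta$ for all $J\in\mathcal F$.

Now fix any maximal intersecting family $\mathcal F$ on $R$. Its minimal members satisfy the hypothesis of Lemma 2.1. By Sperner's theorem there are at most $\binom s{\lfloor s/2\rfloor}\le2^{s-1}$ of them. So the points $x$ that give rise to this $\mathcal F$ lie in a set of measure at most $2^s\delta$. Sum over the $N_s$ families. $\square$

All the extremal examples for Theorem 1.2 and for large $\rho$ come from one construction. Let $V\subset(0,\infty)^k$ be finite and nonempty, and let $0<\varepsilon\le1$. Keep each point of $V$ independently with probability $p=\varepsilon/|V|$. Let $X$ be the coordinatewise maximum of $0$ and the points kept, and let $A=\bigcup_{v\in V}Q(v)$. For distinct $v,w\in V$ put
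$$D(v,w)=\{j:w_j<v_j\}.$$

**Lemma 2.3.** *In this construction the following hold.*

(i) *$P$ is associated, $A$ is increasing, and $\varepsilon/2\le1-e^{-\varepsilon}\le P(A)\le\varepsilon$.*

(ii) *$q(A)=\max_{v\in V}P(X\ge v)$.*

(iii) *If $v$ is not kept, then $X\ge v$ if and only if some point is kept and the sets $D(v,w)$, for $w$ kept, have empty intersection.*

(iv) *More than $r$ points are kept with probability at most $\varepsilon^{r+1}/(r+1)!$.*

**Proof.** The vector $X$ is a nondecreasing function of independent indicators, and $X\in A$ exactly when some point is kept. This gives (i). Parts (ii) and (iii) follow from the definitions, and (iv) is the union bound. $\square$

To choose $V$, let $I_1,\dots,I_d$ be subsets of $[k]$. A *selection* is a sequence $\sigma=(F_1,\dots,F_d)$ with each $F_l$ equal to $I_l$ or $I_l^c$. Put
$$u(\sigma)=\sum_{l=1}^d2^{d-l}1_{F_l}\in R^k,$$
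where $1_F$ is the indicator vector of $F$. If a selection $\tau$ first differs from $\sigma$ in place $l$, then
$$u_j(\sigma)\ge u_j(\tau)+1\quad(j\in F_l),\qquad u_j(\sigma)\le u_j(\tau)-1\quad(j\notin F_l),\tag{2.1}$$
because $2^{d-l}-\sum_{i>l}2^{d-i}=1$.

**Lemma 2.4.** *For $k\ge2$ and $0<\varepsilon\le1$, the set $V$ can be chosen so that*
$$q(A)\le(2^{k-1}\varepsilon/N_k)^2+\varepsilon^3.$$

**Proof.** Every maximal intersecting family on $[k]$ has a minimal member. So some set $J_0$ is a minimal member of $M\ge2^{-k}N_k$ families. Let $\mathcal M$ be the collection of these families. Since $k\ge2$, both $J_0$ and $J_0^c$ are nonempty.

Let $I_1,\dots,I_d$ consist of one set from each complementary pair in $[k]$. Each $\mathcal F\in\mathcal M$ determines a selection $\sigma(\mathcal F)$, formed by its own members. Let $V$ consist of the $Mm$ points
$$v(\mathcal F,i)=u(\sigma(\mathcal F))+\frac i{m+1}1_{J_0}+\Big(1-\frac i{m+1}\Big)1_{J_0^c},\qquad\mathcal F\in\mathcal M,\ 1\le i\le m.$$
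The vectors added to $u$ lie in $(0,1)^k$, so they do not change the strict orderings given by (2.1).

Fix $v=v(\mathcal F,i)$ and let $w=v(\mathcal G,i')$ be another point of $V$.

- If $\mathcal G\ne\mathcal F$, then $D(v,w)\in\mathcal F\setminus\mathcal G$ by (2.1). Since $J_0\in\mathcal G$, it follows that $D(v,w)\in\mathcal F\setminus\{J_0\}$.
- If $\mathcal G=\mathcal F$, then $D(v,w)=J_0$ for $i'<i$, and $D(v,w)=J_0^c$ for $i'>i$.

All these sets are nonempty. Any two members of $\mathcal F$ meet. Every member other than $J_0$ also meets $J_0^c$, because $J_0$ is minimal. So $D(v,w)$ and $D(v,w')$ are disjoint only when one is $J_0$ and the other is $J_0^c$. There are $(i-1)(m-i)\le m^2/4$ such pairs $\{w,w'\}$. By Lemma 2.3,
$$P(X\ge v)\le p+\frac{p^2m^2}4+\frac{\varepsilon^3}6=\frac\varepsilon{Mm}+\frac{\varepsilon^2}{4M^2}+\frac{\varepsilon^3}6.$$
Take $m$ so large that the first term is at most $5\varepsilon^3/6$. $\square$

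**Lemma 2.5.** *Let $r\ge1$ be an integer, let $t\ge2$, and suppose $k>r2^r\log(4rt)$. Then there are an associated $P$ on $R^k$ and an increasing Borel set $A$ with $e^{-t}\le P(A)\le2e^{-t}$ and $q(A)\le e^{-rt}$.*

**Proof.** Let $d=\lceil rt/\log2\rceil$, so that $d\le2rt$. Choose $I_1,\dots,I_d$ independently and uniformly among the subsets of $[k]$. There are at most $(2d)^r$ ways to pick between 1 and $r$ distinct indices $l$ and, for each, one of $I_l$, $I_l^c$. For each way, the chosen sets have empty intersection with probability at most $(1-2^{-r})^k$. By hypothesis $(2d)^r\exp(-k2^{-r})<1$. So the $I_l$ can be fixed with all these intersections nonempty.

Let $V$ consist of the $2^d$ points $u(\sigma)+1_{[k]}$, and take $\varepsilon=2e^{-t}$. If $v$ comes from $\sigma=(F_1,\dots,F_d)$, then by (2.1) every $D(v,w)$ is one of the $F_l$. Any $r$ of these sets therefore have a common element. By Lemma 2.3,
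$$q(A)\le2^{-d}\varepsilon+\frac{\varepsilon^{r+1}}{(r+1)!}\le4e^{-(r+1)t}\le e^{-rt}.\qquad\square$$

**Proof of Theorem 1.1.** Assume $P(A)>0$ and let $\nu=P(\,\cdot\mid A)$. The sets $Q_J(x)$ are increasing, and $P(Q_J(x))\ge P(A)\nu_J(x)$. So if $J_1,\dots,J_r$ have union $[k]$, condition (A) gives
$$P(Q(x))\ge\prod_{i=1}^rP(Q_{J_i}(x))\ge P(A)^r\prod_{i=1}^r\nu_{J_i}(x).\tag{2.2}$$
Let $0<\delta<(2^kN_k)^{-1}$. Since $\nu(A)=1$, Lemma 2.2 with $R=[k]$ gives a point $x\in A$ and a set $J$ with $\nu_J(x)\nu_{J^c}(x)>\delta^2$. By (2.2), $q(A)\ge\delta^2P(A)^2$. Now let $\delta$ increase to $(2^kN_k)^{-1}$. $\square$

**Proof of Theorem 1.2.** The upper bound is Theorem 1.1. In Lemma 2.4 let $\varepsilon\to0$. Then $P(A)/\varepsilon\to1$ and $\limsup q(A)^{1/2}/\varepsilon\le2^{k-1}/N_k$. This gives the lower bound, and shows that $P(A)/q(A)^\theta$ is unbounded for every $\theta>\frac12$. The asymptotic formula follows from (1.1). $\square$

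**Proof of Theorem 1.3.** Again assume $P(A)>0$ and let $\nu=P(\,\cdot\mid A)$. For $1\le m\le k$ put
$$\alpha_m=\Big[4^{m+1}\binom km\Big]^{-1}.$$
For a set $R\subset[k]$ of size $m$, consider two properties of a point $x$:

(a) $\nu_J(x)>\alpha_m$ for some $J\subset R$ of size $\lceil m/2\rceil$;

(b) $\nu_J(x)\nu_{R\setminus J}(x)>(\alpha_m/N_m)^2$ for some $J\subset R$.

The subsets of $R$ of size $\lceil m/2\rceil$ satisfy the hypothesis of Lemma 2.1, and there are at most $2^{m-1}$ of them. So (a) fails on a set of $\nu$-measure at most $2^m\alpha_m$. By Lemma 2.2 the same is true of (b). Since
$$\sum_{m=1}^k\binom km2^{m+1}\alpha_m=\sum_{m=1}^k2^{-m-1}<1,$$
some $x\in A$ has both properties for every nonempty $R$. Fix such an $x$.

Start with $R_0=[k]$. For $i=0,\dots,r-3$, use (a) to remove a set $J_{i+1}$ from $R_i$, leaving $R_{i+1}$. Then $R_i$ has $s_i=\lfloor k2^{-i}\rfloor$ elements, and $s_{r-2}=s\ge1$. Use (b) to split $R_{r-2}$ into $J_{r-1}$ and $J_r$. By (2.2),
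$$q(A)\ge P(A)^rN_s^{-2}\,\alpha_s\prod_{i=0}^{r-2}\alpha_{s_i}.$$

Now $-\log\alpha_m\le h(m)$, where $h(z)=z\log(16ek/z)$ is increasing on $(0,k]$. Hence
$$-\log\Big(\alpha_s\prod_{i=0}^{r-2}\alpha_{s_i}\Big)\le h(k)+\sum_{i\ge0}h(k2^{-i})=k\,[3\log(16e)+2\log2]<13k.\qquad\square$$

**Proof of Theorem 1.4.** Let $r\ge2$ be the least integer for which $s=\lfloor k2^{2-r}\rfloor\le\log_2t$. Then $r\le3+\log_2\max(\rho,1)$. Also $s\ge1$. This is clear if $r=2$; if $r>2$, minimality and $\log_2t\ge1$ give $\lfloor k2^{3-r}\rfloor\ge2$. Since $2\log N_s\le2^s\log2\le t$, Theorem 1.3 yields
$$L(k,t)\le13k+t\,[4+\log_2\max(\rho,1)].\tag{2.3}$$

There are three lower bounds. First, $L(k,t)\ge t$, by taking $A$ to be an orthant of probability $e^{-t}$ under a product measure.

Second, let $P$ be uniform on $\{0,1\}^k$, and let $A$ be the union of the $Q(v)$ over the vertices $v$ with at least $k/2$ ones. Then $P(A)\ge\frac12$ and $q(A)\le2^{-k/2}$. So $L(k,t)\ge(k/2)\log2$.

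Third, for large $\rho$ let $r(\rho)$ be the largest integer $r$ with $r2^r\log(8r)<\rho$. Since $\log(4rt)\le\log(8r)\log_2t$, Lemma 2.5 gives $L(k,t)\ge r(\rho)t$. Moreover $r(\rho)\sim\log_2\rho$ as $\rho\to\infty$.

These bounds and (2.3) prove both assertions. $\square$

**Proof of Corollary 1.1.** (i) Theorem 1.1 gives $b\le2a+2\gamma$, since $k_n=o(n)$. In Theorem 1.3 take $r=3$. Then $s\le\log_2n$, so $\log N_s=o(n)$ by (1.1), and $b\le3a$. Conversely, Lemma 2.4 with $\varepsilon=e^{-na}$ gives sequences with $b\ge\min\{2a+2\gamma,3a\}$. The two special cases follow from (1.1).

(ii) If $k_n=O(\log n)$, apply (2.3) with $t=2na$. The ratio $\rho$ is then bounded, so $b^*<\infty$. Otherwise, for each fixed $r$, the inequality $k_n>r2^r\log(4rna)$ holds along a subsequence. Use Lemma 2.5 with $t=na$ on that subsequence, and an orthant of probability $e^{-na}$ under a product measure elsewhere. Then $b\ge ra$, and $r$ is arbitrary. $\square$

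**Example.** In the plane, condition (A) gives the exact bound
$$P(A)\le2q^{1/2}-q,\qquad q=q(A).\tag{2.4}$$
To see this, let $B_j=\{x:P(X_j\ge x_j)\le q^{1/2}\}$ for $j=1,2$. These sets are increasing, and each has probability at most $q^{1/2}$. Every $x\in A$ satisfies $P(X_1\ge x_1)P(X_2\ge x_2)\le q$, so $A\subset B_1\cup B_2$. Finally, $P(B_1\cup B_2)\le P(B_1)+P(B_2)-P(B_1)P(B_2)$ by (A).

For equality, place a Poisson process of intensity $\lambda\,du$ on the segment $\{(u,1-u):0<u<1\}$. Let $X$ be the coordinatewise maximum of $0$ and its points. The law of $X$ is a weak limit of laws of maxima of independently kept points, so it is associated. For $A=\{x\ge0:x_1+x_2\ge1\}$,
$$P(A)=1-e^{-\lambda},\qquad q(A)=\max_{0\le u\le1}(1-e^{-\lambda u})(1-e^{-\lambda(1-u)})=(1-e^{-\lambda/2})^2.$$
So equality holds in (2.4) for every $0<q<1$, and $K_2=2$. With $\lambda=e^{-n}$, the fixed set $A$ has $e(A)=-1$, whereas $(1/n)\log q_n(A)\to-2$.

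## 3. Monotone representation and orthant dependence results

The upper bounds in this section are routine. They are included to show how (A) compares with its neighbors.

**Theorem 3.1.** *Assume* (B). *If $A$ is a Borel set with $q=q(A)>0$, then*
$$P(A)\le q\sum_{j=0}^{k-1}\frac{(-\log q)^j}{j!}.$$

**Proof.** By monotonicity, $P(Q(T(u)))\ge\prod_j(1-u_j)$. So $T(U)\in A$ implies $-\sum_j\log(1-U_j)\ge-\log q$. The left side has a gamma distribution with shape $k$. $\square$

Condition (B) holds for product measures. It also holds for $k$ order statistics from an independent sample from any distribution, because uniform order statistics are products of $k$ independent beta variables. These are the two settings in Section 4 of Sievers (1975). In both, for fixed $k$, increasing sets that are exponentially rare have the same rate as their best moving orthants, with no regularity assumptions.

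**Theorem 3.2.** *Assume* (C). *Then $P(A)\le k\,q(A)^{1/k}$ for every Borel set $A$. For $k\ge2$ the exponent cannot be increased, even for increasing sets and with a larger constant.*

**Proof.** As in the proof of (2.4), $A$ is covered by the $k$ sets $\{x:P(X_j\ge x_j)\le q(A)^{1/k}\}$. Each has probability at most $q(A)^{1/k}$.

For sharpness, let $V$ consist of $m\ge\varepsilon^{1-k}$ pairwise incomparable points of $(0,1)^k$. Put mass $\varepsilon/m$ at each point of $V$, mass $(2\varepsilon)^{|J|}$ at $1_J$ for each $J$ with $|J|\ge2$, and the remaining mass at $0$. For small $\varepsilon$ this is a probability measure with $P(X_j>0)\le2\varepsilon$.

To check (C) at $x$, let $J=\{j:x_j>0\}$. Equality holds if $|J|\le1$ or if some $x_j>1$. In the remaining case,
$$P(Q(x))\ge(2\varepsilon)^{|J|}\ge\prod_jP(X_j\ge x_j).$$
For $A=\bigcup_{v\in V}Q(v)$ we have $P(A)\ge\varepsilon$ and $q(A)=\varepsilon/m+(2\varepsilon)^k\le(1+2^k)\varepsilon^k$. $\square$

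## 4. Applications

**Example (a). Kendall distribution functions.** Let $X$ be associated, and put $H(x)=P(Q(x))$. The set $\{x:H(x)\le h\}$ has $q\le h$. Therefore
$$P(H(X)\le h)\le K_kh^{1/2},\qquad0\le h\le1.\tag{4.1}$$
Every Borel set $A$ lies in $\{H\le q(A)\}$, so the constant in (4.1) is best possible, and so is the exponent when $k\ge2$.

Since $-X$ is also associated, the same bound holds for the Kendall function $P(F(X)\le h)$, where $F$ is the joint distribution function. Capéraà, Fougères and Genest (1997) used this function to order bivariate laws by dependence, and Cademartori (2023) uses it to calibrate joint $p$-values. For independent continuous pairs it equals $h-h\log h$. By the example of Section 2, its exact upper envelope over associated pairs is $2h^{1/2}-h$, which is much larger for small $h$.

**Example (b). Combining dependent tests.** Let $X_n$ be a vector of $k$ test statistics, with $k$ fixed and large values significant. Suppose its null law $P_n$ is associated, and put $H_n(x)=P_n(Q(x))$. A nondecreasing Borel combination $T_n(X_n)$ has attained level
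$$\ell_n=P_n\{y:T_n(y)\ge T_n(X_n)\}\ge H_n(X_n).$$
The test that rejects for small $H_n(X_n)$ has attained level $\ell_n^*=P_n\{y:H_n(y)\le H_n(X_n)\}$. By (4.1), at every sample point,
$$\ell_n^*\le K_k\,\ell_n^{1/2}.$$
The exact slope is the almost sure limit of $-(2/n)\log\ell_n$ under the alternative (Bahadur (1971)). So, whenever both slopes exist, the test based on $H_n$ has at least half the exact slope of any nondecreasing combination, under any alternative. For independent statistics this test is Fisher's, and Theorem 3.1 recovers its optimality (Littell and Folks (1973)).

No nondecreasing rule can guarantee more than one half. Take $P_n$ from the example of Section 2 with $\lambda=e^{-n}$, and let $T_n$ be given. There is a point $x_n$ of the segment such that $T_n\ge T_n(x_n)$ on at least half of the segment. Under the alternative $X_n=x_n$, we have $\ell_n\ge1-e^{-\lambda/2}$, so the slope of $T_n$ is at most 2. The indicator of $Q(x_n)$ is also a nondecreasing statistic. Its attained level is at most $\lambda^2/4$, so its slope is at least 4, with limits read as upper and lower limits where necessary.
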